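# The exact local minimax risk in the $M/G/\infty$ estimation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrival and departure epochs of a stationary $M/G/\infty$ queue with known arrival rate $\lambda$ are observed on $[0,T]$, but they are not matched. We find the exact asymptotic minimax mean squared error for estimating $G(x_0)$ over shrinking total variation neighborhoods of $G$, and we construct one estimator that attains it at every $G$. No smoothness or moment condition is imposed. The optimal constant is given by a variational formula. It stays bounded as $\lambda\to\infty$, whereas that of the Cox–Lewis estimator grows linearly. When $G$ has a density, we also find the optimal constant as $\lambda$ and $T$ tend to infinity at any relative speed.

*Keywords:* $M/G/\infty$ queue; asymptotic efficiency; heavy traffic; local minimax risk; Poisson point process

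## 1. Introduction

### Background and motivation

In the $M/G/\infty$ queue, customers arrive in a Poisson stream of rate $\lambda$ and stay for independent times with distribution $G$. Suppose that an observer records all arrivals and departures during $[0,T]$ but cannot tell which departure belongs to which arrival. Brown [4] showed that $G$ can still be estimated consistently, and [2] extended his method.

Goldenshluger [11] analyzed the Cox–Lewis estimator [6, 19] of $G(x_0)$, which counts arrival–departure pairs with lag in $[0,x_0]$. Assuming only $G(0)=0$, his Theorem 2 shows that this estimator is unbiased and gives its exact variance. Multiplied by $T$, that variance converges to

$$
V_{\rm CL}(G)=4\lambda x_0^2+x_0+4x_0G(x_0)+\frac{G(x_0)}{\lambda}+\int[G(x_0+u)-G(u)][G(x_0-u)-G(-u)]\,du. \tag{1.1}
$$

This settles the order in $T$, but it does not say how small the risk can be made. Two features make that question difficult. The likelihood is a sum over all matchings of arrivals with departures. Also, if $G$ has infinite mean, the queue never empties, so the record cannot be cut into independent busy periods.

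### Main results

As in [11], the rate $\lambda$ is known. We measure accuracy by the maximal mean squared error over a total variation ball around $G$, whose radius tends to zero after the other limits are taken.

(a) For every $\lambda$ and every $G$, the local minimax risk multiplied by $T$ tends to the constant $V_\lambda(G)$ defined in (4.1). A single estimator, which does not depend on $G$, attains this constant (Theorem 1). Atoms, singular components and infinite mean are all allowed.

(b) If $\sigma,\sigma'$ are independent with distribution $G$, then
$$
0\le V_\lambda(G)-\lambda^{-1}G(x_0)[1-G(x_0)]\le \mathrm E\min\{|\sigma-\sigma'|,x_0\}.
$$
Consequently the constant (1.1) exceeds the optimal one by at least $4\lambda x_0^2$ at every $G$ with $G(0)=0$ (Theorem 2).

(c) If $G$ has a density and $\min\{\lambda,T\}\to\infty$, the local minimax constant is given by a Fourier formula (Theorem 3). The estimators used for this result depend on the center of the ball. For exponential service times the constant is elementary (Corollary 1).

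The estimator in (a) corrects a centered Cox–Lewis statistic by empirical values of the generating functional. For the lower bound we delete a small fraction of the epochs and insert independent ones. The resulting record is distributed as that of a nearby queue, and the Fisher information of that queue can be bounded without writing down its likelihood.

### Further related literature

Brillinger [3] proved asymptotic normality of spectral estimators under regularity conditions, and [20] gives a functional limit theorem in discrete time. Risk bounds for queue-length data appear in [10, 12]. The preprint version of [10] also contains a lower bound, for a Gaussian substitute of the queue. Hoffmann and Trabs [14] obtain minimax rates for a displacement density in a related parent–offspring model. Glynn and Mandjes [9] identify Jackson networks from unmatched records, and [7] studies the posterior distribution of a hidden matching. None of these works gives an optimal constant for the present problem.

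We use several established ideas. The local minimax criterion for nonparametric functionals is in the tradition of [16]. Approaching efficiency through many moment conditions goes back to [5, 8]. The generating functional of the queue is derived in [11, 18]. Our use of the Cramér–Rao inequality is that of Hodges and Lehmann [13], and thinning followed by superposition is the operation in Mehler's formula [17]. The heavy-traffic constant is an inverse Whittle information [21]. Gaussian limits for unmatched independent pairs were found in [1, 15].

### Organization of the paper

Section 2 states the problem and Section 3 develops the variance calculus. Section 4 contains the estimator and the theorems, and Section 5 discusses their scope. All proofs are in the appendices.

## 2. Problem formulation

Let $M=\sum_j\varepsilon_{\tau_j}$ be a Poisson process on $\mathbb R$ of known rate $\lambda$. Let $N=\sum_j\varepsilon_{t_j}$, where $t_j=\tau_j+\sigma_j$. The $\sigma_j$ are independent of each other and of $M$, and their common law $G$ belongs to the set $\mathcal G$ of all probability measures on $[0,\infty)$. The data are the restrictions of $M$ and $N$ to $[0,T]$.

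Fix $x_0>0$ and put $\varphi=\mathbf 1_{[0,x_0]}$. Let $\mathbb B_\delta(G)=\{G'\in\mathcal G:\sup_A|G'(A)-G(A)|\le\delta\}$. Define
$$
\mathcal R[\hat G,G]=\mathrm E_G|\hat G-G(x_0)|^2,\qquad 
\mathcal R^*_{\lambda,T}(G,\delta)=\inf_{\hat G}\sup_{G'\in\mathbb B_\delta(G)}\mathcal R[\hat G,G'],
$$
where the infimum is over all measurable functions of the data. In [11] departures are observed until $T+x_0$. This does not affect any limit below.

We write $\langle r,\eta\rangle=\int_{[0,\infty)}r\,d\eta$ and $\tilde r(\omega)=\int e^{-i\omega s}r(s)\,ds$.

## 3. Preliminaries

It is convenient to allow mass at infinity. Let $\bar{\mathcal G}$ be the set of probability measures on $[0,\infty]$, and let $\gamma_G=G(\{\infty\})$. A *customer* $z$ is a pair $(\tau,t)$ with $\tau\le t$, a single arrival $(\tau,*)$, or a single departure $(*,t)$. On these three sets let $m_G$ equal $d\tau\,G(dt-\tau)$, $\gamma_G\,d\tau$ and $\gamma_G\,dt$, respectively. Both marginals of $m_G$ on $\mathbb R$ are Lebesgue measure. Functions of a real variable are set to zero at $*$.

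Let $\Pi$ be a Poisson process of intensity $\lambda m_G$, and let $M$ and $N$ collect its arrival and departure coordinates. For $G\in\mathcal G$ this is the model of Section 2. In general, *the law of the data on $[0,T]$ is unchanged if the atom at infinity is moved to a finite point larger than $T$.*

Let $D_z$ denote the increment caused by adding $z$ to $\Pi$. For square integrable $F=F(\Pi)$ put $F^{(n)}(z_1,\dots,z_n)=\mathrm E_GD_{z_1}\cdots D_{z_n}F$. The Fock space identity and the Poincaré inequality [17, Chapter 18] state that
$$
\operatorname{var}_GF=\sum_{n\ge1}\frac{\lambda^n}{n!}\|F^{(n)}\|^2,\qquad 
\operatorname{var}_GF\le\lambda\int \mathrm E_G(D_zF)^2\,m_G(dz), \tag{3.1}
$$
with norms taken in $L^2(m_G^{\otimes n})$.

A *local statistic* is a function $F$ of the epochs in some interval $[0,\ell]$ that is bounded by a polynomial in their number. A subscript $u$ denotes translation in time by $u$. Put
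$$
A_RF=\frac1R\int_0^RF_u\,du,\qquad v_R(F,F';G)=R\operatorname{cov}_G(A_RF,A_RF'),\qquad 
\kappa_L(G)=\frac1L+\int\min\{1,s/L\}\,dG(s),
$$
and write $v_R(F;G)=v_R(F,F;G)$. For $G\in\mathcal G$ we have $\kappa_L(G)\downarrow0$ as $L\to\infty$.

**Proposition 1.** *Let $F,F'$ be local statistics. The limit $v_\infty=\lim_{R\to\infty} v_R$ exists for all $G\in\bar{\mathcal G}$. Moreover, for $1\le L<\infty$ and a constant $C$ depending only on $F,F',\lambda$:*

(i) $|v_R(F,F';G)-v_L(F,F';G)|\le C\kappa_L(G)$ *for* $L\le R\le\infty$;

(ii) $\mathrm E_G(A_LF-\mathrm E_GF)^4\le CL^{-2}$;

(iii) $G\mapsto\mathrm E_GF$ *is continuous in total variation.*

Next we describe the second-order term of $v_\infty$. Let $\chi(\omega)=\int_{[0,\infty)}e^{-i\omega s}dG(s)$. For real $r,k_1,k_2\in L^2(\mathbb R)$ with $k_1,k_2$ even, define
$$
\Psi_G(r,k_1,k_2)=\frac1{4\pi}\int\operatorname{tr}\{(HS_G)^2\}\,d\omega,\qquad 
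H=\begin{pmatrix}\tilde k_1&\tilde r\\ \overline{\tilde r}&\tilde k_2\end{pmatrix},\qquad 
S_G=\begin{pmatrix}1&\chi\\ \bar\chi&1\end{pmatrix},
$$
$$
\Phi_G(r)=\frac1{2\pi}\int(1-|\chi|^2)\Big[|\tilde r|^2-\frac{2\{\operatorname{Re}(\tilde r\bar\chi)\}^2}{1+|\chi|^2}\Big]d\omega. \tag{3.2}
$$
Let $K(x,y)=K(y,x)^\top$ be a bounded, compactly supported $2\times2$ matrix function. For $z=(\tau,t)$ and $z'=(\tau',t')$ put
$$
\Lambda^K(z,z')=K_{11}(\tau,\tau')+K_{12}(\tau,t')+K_{21}(t,\tau')+K_{22}(t,t').
$$

**Proposition 2.** (i) *If $r(s)=\int K_{12}(x,x+s)dx$ and $k_i(s)=\int K_{ii}(x,x+s)dx$, then*
$$
\lim_{R\to\infty}\frac1{2R}\Big\|\int_0^R\Lambda^K_u\,du\Big\|^2=\Psi_G(r,k_1,k_2).
$$

(ii) *We have $\min_{k_1,k_2}\Psi_G(r,k_1,k_2)=\Phi_G(r)\ge0$, and the minimum is attained with $k_1=k_2$.*

(iii) *If $q,\epsilon\ge0$ and $S_{G'}\ge qS_G+\epsilon I$ at every $\omega$, then $\Psi_{G'}(r,k_1,k_2)\ge\max\{q^2\Phi_G(r),\ \epsilon^2\|r\|_2^2\}$.*

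Two families of statistics will be used. Let $M^\circ(d\tau)=M(d\tau)-\lambda\,d\tau$, and define $N^\circ$ likewise. For bounded, compactly supported $r$, the centered Cox–Lewis statistic is
$$
U(r)=\frac1\lambda\iint\mathbf 1_{[0,1]}(\tau)\,r(t-\tau)\,M^\circ(d\tau)N^\circ(dt).
$$
Its mean is $\langle r,G\rangle$. Put $K_{12}(\tau,t)=\mathbf 1_{[0,1]}(\tau)r(t-\tau)$ and $K_{11}=K_{22}=0$. The first kernel of $U(r)$ is $\lambda^{-1}K_{12}(\tau,t)$, the second is $\lambda^{-1}\Lambda^K$, and the others vanish. Hence
$$
v_\infty(U(r);G)=\lambda^{-1}\langle r^2,G\rangle+\Psi_G(r,0,0)\le\lambda^{-1}\langle r^2,G\rangle+2\|r\|_2^2. \tag{3.3}
$$

For the second family, enumerate as $(a_i,b_i)_{i\ge1}$ all pairs of step functions with bounded support in $[0,\infty)$, rational breakpoints and rational values in $[0,1]$. Let
$$
P_i=\prod_{\tau\in M}[1-a_i(\tau)]\prod_{t\in N}[1-b_i(t)]=\prod_{z\in\Pi}[1+f_i(z)],\qquad f_i(\tau,t)=a_i(\tau)b_i(t)-a_i(\tau)-b_i(t).
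$$
When $a_i$ and $b_i$ are indicators, $P_i$ records that one set contains no arrival and another contains no departure. Put $r_i(s)=\mathbf 1\{s\ge0\}\int a_i(\tau)b_i(\tau+s)d\tau$. The Poisson generating functional gives
$$
p_i(G):=\mathrm E_GP_i=\exp\Big\{-\lambda\int(a_i+b_i)+\lambda\langle r_i,G\rangle\Big\},\qquad P_i^{(n)}=p_i(G)f_i^{\otimes n}. \tag{3.4}
$$
For a finite combination $F=U(r)+\sum_i\beta_iP_i$, define its *gradient at $G$* by
$$
\dot F=r+\lambda\sum_i\beta_ip_i(G)r_i.
$$
If the restriction of $G$ to $[0,\infty)$ moves in the direction of a signed measure $\eta$, then $\mathrm E_GF$ has derivative $\langle\dot F,\eta\rangle$.

Let $\mathcal E_T$ be the span of those $P_i$ for which $a_i$ and $b_i$ are supported in $[0,T]$. It is an algebra of bounded functions, it contains the constants, and it generates the $\sigma$-field of the data up to null sets. By the monotone class theorem it is dense in the $L^2$ space of the data, under every $G$.

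**Proposition 3.** *Let $G\in\bar{\mathcal G}$ have $\gamma_G\ge\gamma>0$. For all $F\in\mathcal E_T$ and $d>0$,*
$$
v_\infty(F;G)^{1/2}\le\Big[\sqrt{T+d}+\sqrt{T\,G((d,\infty))/\gamma}\Big](\operatorname{var}_GF)^{1/2}, \tag{3.5}
$$
$$
\int_0^\infty\dot F^2\,ds\le\frac{T}{\gamma^2}\operatorname{var}_GF,\qquad \langle\dot F^2,G\rangle\le\frac{3\lambda T}{\gamma}\operatorname{var}_GF. \tag{3.6}
$$

## 4. Estimation of service time distribution

### 4.1. Fixed arrival rate

By (3.4), $p_i(G)$ can be estimated in two ways: by averaging $P_i$, or by estimating $\langle r_i,G\rangle$ through $U(r_i)$. The difference of these estimates tends to zero and can serve as a control variate. Its linearization is the statistic $Y_i$ in the following definition:
$$
Y_0=U(\varphi),\qquad Y_i=P_i-\lambda p_i(G)U(r_i)\quad(i\ge1),\qquad Y_\beta=\sum_{i\ge0}\beta_iY_i.
$$
Here $\beta$ is finitely supported and $\beta_0=1$. The $Y_i$ are always formed with the distribution under which variances are computed. Define
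$$
V_\lambda(G)=\inf_\beta v_\infty(Y_\beta;G). \tag{4.1}
$$

We estimate $\beta$ by ridge regression. Since $0\le p_i\le1$, Proposition 1(i) holds for the pair $Y_i,Y_j$ with a constant $C_{ij}=C_{ji}$ that does not depend on $G$. Set
$$
w_i=1+C_{ii}+2^i\sum_{j<i}C_{ij}^2,\qquad |\beta|_w^2=\sum_iw_i\beta_i^2.
$$
For $j<i$ we have $2C_{ij}|\beta_i\beta_j|\le2^iC_{ij}^2\beta_i^2+2^{-i}\beta_j^2$. Summing gives
$$
|v_R(Y_\beta;G)-v_L(Y_\beta;G)|\le\kappa_L(G)|\beta|_w^2,\qquad 1\le L\le R\le\infty. \tag{4.2}
$$

Fix $n\ge1$. The entries of the matrix $\Gamma=(v_n(Y_i,Y_j;G))_{0\le i,j\le n}$ are polynomials in the means of finitely many local statistics, namely the $A_nP_i$, the $A_nU(r_i)$, $A_nU(\varphi)$ and their pairwise products. Also $\kappa_n(G)=1+1/n-\mathrm E_GU(r)$ with $r(s)=(1-s/n)\mathbf 1_{[0,n]}(s)$. Choose $\ell_n$ so that all these statistics depend on $[0,\ell_n]$ only, and write $\bar F=A_{T-\ell_n}F$. The estimator is computed in three steps.

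1. Replace each mean by the corresponding average $\bar F$ to estimate $\Gamma$ and $\kappa_n$. Project the results onto the positive semidefinite matrices and onto $[1/n,\infty)$, respectively. Call the projections $\hat\Gamma$ and $\hat\kappa$.
2. Let $\hat\beta$ minimize $\beta^\top\hat\Gamma\beta+\hat\kappa|\beta|_w^2$ over $\{1\}\times[-n,n]^n$.
3. Put
$$
\hat G_n=\overline{U(\varphi)}+\sum_{i=1}^n\hat\beta_i(\bar P_i-\hat p_i),\qquad 
\hat p_i=\min\Big\{2,\ \exp\Big[-\lambda\int(a_i+b_i)+\lambda\overline{U(r_i)}\Big]\Big\}.
$$

**Theorem 1.** *Fix $\lambda>0$ and $x_0>0$.*

(i) *There is a sequence $n(T)\to\infty$, depending only on $\lambda$ and $x_0$, such that $\hat G_*=\hat G_{n(T)}$ satisfies, for every $G\in\mathcal G$,*
$$
\lim_{\delta\downarrow0}\limsup_{T\to\infty}\sup_{G'\in\mathbb B_\delta(G)}T\,\mathcal R[\hat G_*,G']\le V_\lambda(G).
$$

(ii) *For every $G\in\mathcal G$ and every $\delta>0$,*
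$$
\liminf_{T\to\infty}T\,\mathcal R^*_{\lambda,T}(G,\delta)\ge V_\lambda(G).
$$

**Remark 1.** (a) By (ii), equality holds in (i). Thus $\hat G_*$ is locally asymptotically minimax at all $G\in\mathcal G$ simultaneously.

(b) The constant $V_\lambda(G)$ is a decreasing limit of finite quadratic minimization problems whose coefficients are explicit. For example,
$$
v_\infty(P_i,P_j;G)=p_ip_j\int\Big[\exp\Big\{\lambda\int f_i\,(f_j)_u\,dm_G\Big\}-1\Big]du.
$$

To compare $V_\lambda(G)$ with (1.1), define
$$
W(G)=\inf\{\Phi_G(r):\ r\in L^2(\mathbb R),\ r=\varphi\text{ on }[0,\infty)\}. \tag{4.3}
$$
This quantity does not depend on $\lambda$.

**Theorem 2.** *For every $\lambda>0$ and $G\in\mathcal G$,*
$$
0\le V_\lambda(G)-\frac{G(x_0)[1-G(x_0)]}{\lambda}\le W(G)\le\mathrm E\min\{|\sigma-\sigma'|,x_0\},
$$
*where $\sigma,\sigma'$ are independent with law $G$. In particular, if $G(0)=0$, then $V_{\rm CL}(G)\ge V_\lambda(G)+4\lambda x_0^2$.*

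**Remark 2.** The term $G(x_0)[1-G(x_0)]/\lambda$ is the asymptotic variance of the empirical distribution function of matched service times. Losing the matching therefore costs at most $W(G)$, whatever the arrival rate. If $G$ has finite mean, this cost is also bounded in $x_0$.

### 4.2. Heavy traffic

**Theorem 3.** *Let $G\in\mathcal G$ have a Lebesgue density. Then*
$$
\lim_{\delta\downarrow0}\liminf_{\min\{\lambda,T\}\to\infty}T\,\mathcal R^*_{\lambda,T}(G,\delta)
=\lim_{\delta\downarrow0}\limsup_{\min\{\lambda,T\}\to\infty}T\,\mathcal R^*_{\lambda,T}(G,\delta)=W(G).
$$

The value $W(G)$ is approached by time averages of the quadratic statistics (B.5). Their kernels are chosen for the center $G$ of the ball, but the resulting estimators are exactly unbiased under every $G'\in\mathcal G$.

**Corollary 1.** *If $G(x)=1-e^{-\mu x}$, then*
$$
W(G)=\frac{1+(2\mu^2x_0^2+2\mu x_0-1)e^{-2\mu x_0}}{4\mu}.
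$$

For instance, take $\mu=1$ and $\lambda=15$, one of the cases simulated in [11], and let $x_0=1$. Then $V_{\rm CL}(G)>63$, while Theorem 2 and Corollary 1 give $V_\lambda(G)<0.37$.

## 5. Concluding remarks

1. The lower bounds use alternatives that place a small mass beyond $T$. These belong to the model because, as in Theorem 2 of [11], the tail of $G$ is unrestricted. We make no optimality claim for models with a prescribed tail bound.

2. In Theorem 3 the radius $\delta$ tends to zero after $\lambda\to\infty$. The theorem therefore does not assert that $V_\lambda(G)\to W(G)$.

3. Theorem 1 is asymptotic, and the proof supplies only a slowly growing $n(T)$. A practical choice of $n$ at a given horizon is left open.

## Appendix A: Proofs for Section 3

### A.1. Proof of Proposition 1

Let $F,F'$ depend on $[0,\ell]$. Under every $G$ the counts $M([0,\ell])$ and $N([0,\ell])$ are Poisson with mean $\lambda\ell$. Hence all moments of $F$ and $F'$ are bounded uniformly in $G$, and so is $c(u)=\operatorname{cov}_G(F,F'_u)$.

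(i) Let $|u|>\ell$, and let $\xi$ be the set of customers having an epoch in each of $[0,\ell]$ and $[u,u+\ell]$. Its size is Poisson with mean at most $\lambda\ell\,G([|u|-\ell,|u|+\ell])$. Given $\xi$, the variables $F$ and $F'_u$ are independent. Each conditional mean differs from its value at $\xi=\varnothing$ by at most $C(1+|\xi|)^k\mathbf 1\{\xi\ne\varnothing\}$, for some $k$. The Cauchy–Schwarz inequality gives
$$
|c(u)|\le C\,G([|u|-\ell,|u|+\ell]).
$$
Consequently $c$ is integrable and $\int\min\{1,|u|/L\}|c(u)|du\le C\kappa_L(G)$. Since $v_R=\int(1-|u|/R)_+c(u)du$, the limit $v_\infty$ exists and (i) holds.

(ii) Let $X=L(A_LF-\mathrm E_GF)$, so that $\mathrm E_GX^2\le CL$. Adding a customer changes $F_u$ only for $u$ in a set of length at most $2\ell$. Hence $\mathrm E_G(D_zX)^4\le C$. Moreover, $D_zX=0$ outside a set of customers of $m_G$-measure at most $2(L+\ell)$. Apply the Poincaré inequality to $X^2$, using $D_z(X^2)=2XD_zX+(D_zX)^2$. This gives
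$$
\mathrm E_GX^4\le CL^2+CL(\mathrm E_GX^4)^{1/2}+CL,
$$
and therefore $\mathrm E_GX^4\le CL^2$.

(iii) If $G$ and $G'$ are at distance $\delta$, the Poisson processes of customers visible in $[0,\ell]$ can be coupled so that they differ with probability at most $4\lambda\ell\delta$. The uniform second moment bound yields $|\mathrm E_GF-\mathrm E_{G'}F|\le C\sqrt\delta$. ∎

### A.2. Proof of Proposition 2

(i) Let $h_{ij}(s)=\int K_{ij}(x,x+s)dx$. Let $\varsigma_{11}=\varsigma_{22}=\varepsilon_0$, let $\varsigma_{12}$ be the restriction of $G$ to $[0,\infty)$, and let $\varsigma_{21}$ be its reflection. Under $m_G$, the $i$th and $k$th coordinates of a customer have joint measure $dx\,\varsigma_{ik}(dx'-x)$ on $\mathbb R^2$. By Fubini's theorem,
$$
\int(\Lambda^K,\Lambda^K_u)_{L^2}\,du=\sum_{i,j,k,l}\iiint h_{ij}(s)\,h_{kl}(s+y'-y)\,\varsigma_{ik}(dy)\,\varsigma_{jl}(dy')\,ds,
$$
and the integrals converge absolutely. By Parseval's identity the right side equals $(2\pi)^{-1}\int\operatorname{tr}\{(HS_G)^2\}d\omega$. The left side is twice the limit in (i).

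(ii) The trace is the squared Frobenius norm of $S_G^{1/2}HS_G^{1/2}$. It is therefore nonnegative and convex in $(\tilde k_1,\tilde k_2)$. It equals
$$
(\tilde k_1+\tilde r\bar\chi)^2+(\tilde k_2+\overline{\tilde r}\chi)^2+2(\tilde r+\tilde k_1\chi)(\overline{\tilde r}+\tilde k_2\bar\chi).
$$
Exchanging $\tilde k_1$ and $\tilde k_2$ conjugates this real number. By convexity we may thus take $\tilde k_1=\tilde k_2=\tilde k$. Half the trace is then
$$
|\tilde r|^2+\operatorname{Re}\{(\tilde r\bar\chi)^2\}+4\tilde k\operatorname{Re}(\tilde r\bar\chi)+\tilde k^2(1+|\chi|^2).
$$
The minimizer is $\tilde k=-2\operatorname{Re}(\tilde r\bar\chi)/(1+|\chi|^2)$, which is real, even and square integrable. Substitution gives (3.2).

(iii) If $0\le S\le S'$, then $\operatorname{tr}(HSHS)\le\operatorname{tr}(HSHS')\le\operatorname{tr}(HS'HS')$, because $HSH$ and $HS'H$ are positive semidefinite. Take $S'=S_{G'}$, first with $S=qS_G$ and then with $S=\epsilon I$. ∎

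### A.3. Proof of Proposition 3

Let $\psi\in L^2(m_G^{\otimes n})$, and suppose that for almost every $\mathbf z$ the set $\{u:\psi_u(\mathbf z)\ne0\}$ has length at most $w$. The Cauchy–Schwarz inequality and the translation invariance of $m_G$ give
$$
\Big\|\int_0^R\psi_u\,du\Big\|^2\le wR\|\psi\|^2. \tag{A.1}
$$

Let $F=\sum\beta_iP_i$, so that $F^{(n)}=\sum\beta_ip_if_i^{\otimes n}$. Write $F^{(n)}=\psi'+\psi''$, where $\psi''$ is the restriction of $F^{(n)}$ to the set on which $z_1=(\tau,t)$ is a pair with $\tau<-d$.

On the support of $\psi'$, the first epoch of $z_1$ lies in $[-d,T]$. So (A.1) holds for $\psi'$ with $w=T+d$.

On the support of $\psi''$ we have $t\in[0,T]$, so (A.1) holds with $w=T$. There we also have $t-\tau>d$ and $f_i(\tau,t)=f_i(*,t)$ for all $i$. Pairs with $t-\tau>d$ have departure density $G((d,\infty))$, while single departures have density at least $\gamma$. Hence
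$$
\|\psi''\|^2\le\gamma^{-1}G((d,\infty))\,\|F^{(n)}\|^2.
$$
Now apply (3.1) to $A_RF$ and use Minkowski's inequality. This proves (3.5).

For (3.6), put $k(\tau,t)=\sum\beta_ip_ia_i(\tau)b_i(t)$. Then $\dot F(s)=\lambda\int_0^Tk(\tau,\tau+s)d\tau$, so
$$
\dot F(s)^2\le\lambda^2T\int k(\tau,\tau+s)^2d\tau.
$$
Since $k(\tau,t)=F^{(2)}((\tau,*),(*,t))$ and $F^{(2)}$ is symmetric, (3.1) gives $\operatorname{var}_GF\ge\lambda^2\gamma^2\iint k^2$. This proves the first inequality. On pairs we also have
$$
k(\tau,t)=F^{(1)}(\tau,t)-F^{(1)}(\tau,*)-F^{(1)}(*,t).
$$
Thus $\int k^2dm_G\le3\gamma^{-1}\|F^{(1)}\|^2\le3(\lambda\gamma)^{-1}\operatorname{var}_GF$, which proves the second. ∎

## Appendix B: Proofs for Section 4

### B.1. Proof of Theorem 1(i)

$1^0$. Fix $n$. In this step all limits are taken as $T\to\infty$ and are uniform in $G\in\mathcal G$. Let $\beta^n=\beta^n(G)$ minimize
$$
J_n(\beta;G)=v_n(Y_\beta;G)+\kappa_n(G)|\beta|_w^2
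$$
over $\{1\}\times[-n,n]^n$.

The objective is strictly convex. Its minimizer is therefore a continuous function of $(\Gamma,\kappa_n)$ on $\{\Gamma\ge0\}\times[1/n,\infty)$. The true values of $(\Gamma,\kappa_n)$ lie in a compact set, and $(\hat\Gamma,\hat\kappa)$ is uniformly consistent by Proposition 1(ii). As $\hat\beta$ is bounded, it follows that $\mathrm E_G|\hat\beta-\beta^n|^4\to0$.

The function $\min\{2,e^y\}$ is Lipschitz. For $y_0\le0$ and all $y$, it differs from $e^{y_0}(1+y-y_0)$ by at most $C(y-y_0)^2$. Proposition 1(ii) then gives
$$
\|\bar P_i-\hat p_i\|_{L^4}=O(T^{-1/2}),\qquad \|\bar P_i-\hat p_i-(\bar Y_i-\mathrm E_GY_i)\|_{L^2}=O(T^{-1}).
$$
By Hölder's inequality, $\hat G_n-G(x_0)$ differs from $\bar Y_{\beta^n}-\mathrm E_GY_{\beta^n}$ by $o(T^{-1/2})$ in $L^2$. By (4.2), $v_R(Y_{\beta^n};G)\le J_n(\beta^n;G)$ for $R\ge n$. Hence there is $T_n$ such that
$$
T\,\mathcal R[\hat G_n,G]\le J_n(\beta^n(G);G)+1/n\qquad\text{for all }T\ge T_n,\ G\in\mathcal G. \tag{B.1}
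$$
Take $T_n\uparrow\infty$, and set $n(T)=n$ for $T_n\le T<T_{n+1}$.

$2^0$. Fix $G$, a finitely supported $\beta$ with $\beta_0=1$, and $L\ge1$. For large $T$ we have $n(T)\ge L$, and $\beta$ is feasible in the minimization. By (B.1) and (4.2), every $G'\in\mathbb B_\delta(G)$ satisfies
$$
T\,\mathcal R[\hat G_*,G']\le v_L(Y_\beta;G')+2[\kappa_L(G)+\delta]\,|\beta|_w^2+1/n(T).
$$
The first term is continuous in $G'$ by Proposition 1(iii). Let $T\to\infty$, then $\delta\to0$, then $L\to\infty$. The bound becomes $v_\infty(Y_\beta;G)$, and it remains to take the infimum over $\beta$. ∎

### B.2. An information inequality

**Lemma 1.** *Let $G\in\mathcal G$, let $\eta$ be a finite signed measure on $[0,\infty)$, and let $c>0$. Let $G_\theta\in\bar{\mathcal G}$, $|\theta|\le c$, satisfy $G_\theta=G_0+\theta\eta\ge c|\eta|$ on $[0,\infty)$. Assume that $\inf_\theta\gamma_{G_\theta}>0$ and that every $G_\theta$ is within total variation distance $\delta$ of $G$. Suppose that*
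$$
|\langle\dot F,\eta\rangle|\le B\,(\operatorname{var}_{G_\theta}F)^{1/2}\qquad\text{for all }F\in\mathcal E_T,\ |\theta|\le c, \tag{B.2}
$$
*where $\dot F$ is the gradient at $G_\theta$. Then*
$$
\mathcal R^*_{\lambda,T}(G,\delta)^{1/2}\ge\frac{\langle\varphi,\eta\rangle}{B+1/c}.
$$

**Proof.** The customers visible in $[0,T]$ form a Poisson process of finite intensity. This intensity is affine in $\theta$, and its derivative has a bounded density with respect to it. So for bounded $F$ the function $\theta\mapsto\mathrm E_{G_\theta}F$ is differentiable, and its derivative is the covariance of $F$ with a square integrable score. For $F\in\mathcal E_T$ the derivative is $\langle\dot F,\eta\rangle$. Since $\mathcal E_T$ is dense, (B.2) implies
$$
|\partial_\theta\mathrm E_{G_\theta}F|\le B(\operatorname{var}_{G_\theta}F)^{1/2}
$$
for every bounded function $F$ of the data.

Let $\hat G$ be an estimator, which we may assume takes values in $[0,1]$. Let $\rho^2$ be its maximal risk over the family. Then
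$$
2c\langle\varphi,\eta\rangle-2\rho\le\mathrm E_{G_c}\hat G-\mathrm E_{G_{-c}}\hat G\le2cB\rho.
$$
Finally, move the atom at infinity of each $G_\theta$ to a point larger than $\max\{T,x_0\}$. This changes neither the law of the data nor $G_\theta(x_0)$, and the resulting distributions lie in $\mathbb B_\delta(G)$. ∎

### B.3. Proof of Theorem 1(ii)

$1^0$. *A least favorable direction.* Let $\mathcal L$ be the span of $\varphi,r_1,r_2,\dots$. Let $\mathcal F$ be the space of formal finite combinations $U(r)+\sum\beta_iP_i$ with $r\in\mathcal L$. Taking gradients at $G$, define a seminorm on $\mathcal L$ by
$$
\|r\|_*=\inf\{v_\infty(F;G)^{1/2}:F\in\mathcal F,\ \dot F=r\}.
$$
The combinations with gradient $\varphi$ are exactly the $Y_\beta$. Hence $\|\varphi\|_*^2=V_\lambda(G)$.

Let $\nu$ be the sum of $G$ and Lebesgue measure on $[0,\infty)$. By (3.3), $\|r\|_*\le C\|r\|_{L^2(\nu)}$. The Hahn–Banach and Riesz theorems provide $h\in L^2(\nu)$ such that
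$$
\int\varphi h\,d\nu=V_\lambda(G)^{1/2},\qquad\Big|\int\dot Fh\,d\nu\Big|\le v_\infty(F;G)^{1/2}\quad\text{for all }F\in\mathcal F. \tag{B.3}
$$

$2^0$. *The alternatives.* Fix $\epsilon>0$ and a rational $q\in(0,1)$ with $1-q^2\le\delta$. Choose a bounded, compactly supported $h_1$ with $\|h-h_1\|_{L^2(\nu)}\le\epsilon$, and put $\eta=h_1\nu$. Choose $c>0$ with $3c\,|\eta|([0,\infty))\le1-q$. For $|\theta|\le c$ let $\zeta_\theta=2c|\eta|+\theta\eta$, and define
$$
G_\theta=q^2G+\zeta_\theta\quad\text{on }[0,\infty),
$$
with the remaining mass at infinity. Then $G_\theta\ge c|\eta|$ and $\gamma_{G_\theta}\ge\gamma:=q(1-q)$. Also $G_\theta$ is within distance $\delta$ of $G$.

$3^0$. *Transfer of (B.3) to $G_\theta$.* Start from $(M,N)$ under $G$, and keep each epoch independently with probability $q$. This leaves pairs with intensity $\lambda q^2\,d\tau\,G(dt-\tau)$, and singles of each type at rate $\lambda q(1-q)$. Now add independent Poisson pairs with intensity $\lambda\,d\tau\,\zeta_\theta(dt-\tau)$, and independent singles of each type at rate $\lambda[1-q-\zeta_\theta([0,\infty))]\ge0$. The resulting record $(M',N')$ has the law associated with $G_\theta$.

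Define $i'$ by $(a_{i'},b_{i'})=(qa_i,qb_i)$, and let $\pi_i$ be the mean of $P_i$ evaluated on the added epochs. Then
$$
\mathrm E[P_i(M',N')\mid M,N]=\pi_iP_{i'}(M,N),\qquad \pi_ip_{i'}(G)=p_i(G_\theta),\qquad r_{i'}=q^2r_i.
$$
For $F=\sum\beta_iP_i\in\mathcal E_T$ put $F^\sharp=\sum\beta_i\pi_iP_{i'}$. From now on $\dot F$ denotes the gradient of $F$ at $G_\theta$. By the last display, the gradient of $F^\sharp$ at $G$ equals $q^2\dot F$.

The randomization is translation invariant, so $A_RF^\sharp$ is the conditional mean of $A_RF(M',N')$ given $(M,N)$. Jensen's inequality gives $v_\infty(F^\sharp;G)\le v_\infty(F;G_\theta)$. Applying (B.3) to $F^\sharp$, we obtain
$$
\Big|\int\dot Fh\,d\nu\Big|\le q^{-2}v_\infty(F;G_\theta)^{1/2}. \tag{B.4}
$$

$4^0$. *Conclusion.* Use (3.5) with $d=\sqrt T$. For large $T$ we have $G_\theta((d,\infty))\le G((d,\infty))$, and this tends to zero. Thus
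$$
v_\infty(F;G_\theta)\le(1+o(1))\,T\operatorname{var}_{G_\theta}F,
$$
uniformly in $\theta$ and $F\in\mathcal E_T$. Since $G\le q^{-2}G_\theta$, (3.6) gives
$$
\Big|\int\dot F(h-h_1)d\nu\Big|\le\epsilon\,C_q\,(T\operatorname{var}_{G_\theta}F)^{1/2},\qquad C_q^2=\gamma^{-2}+3\lambda q^{-2}\gamma^{-1}.
$$
Together with (B.4), these bounds prove (B.2) with $B=\sqrt T\,(q^{-2}+\epsilon C_q+o(1))$. The constant $c$ does not depend on $T$, so Lemma 1 yields
$$
\liminf_{T\to\infty}\,[T\,\mathcal R^*_{\lambda,T}(G,\delta)]^{1/2}\ge\frac{V_\lambda(G)^{1/2}-\epsilon\|\varphi\|_{L^2(\nu)}}{q^{-2}+\epsilon C_q}.
$$
Let $\epsilon\to0$ and then $q\to1$. ∎

### B.4. Proof of Theorem 2

$1^0$. Let $y$ be the first kernel of $Y_\beta$. By (3.4), $\lambda\int y(\tau,\tau+s)d\tau=\varphi(s)+c_\beta$ for a constant $c_\beta$. Keeping only the first term of (3.1), we get
$$
v_\infty(Y_\beta;G)\ge\lambda^{-1}\langle(\varphi+c_\beta)^2,G\rangle\ge\lambda^{-1}G(x_0)[1-G(x_0)].
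$$

$2^0$. Fix $\epsilon>0$. The form $\Psi_G$ is continuous on $L^2$. By Proposition 2(ii) there are bounded, compactly supported functions $r$ and $k$ such that $r=\varphi$ on $[0,\infty)$, $k$ is even, and $\Psi_G(r,k,k)\le W(G)+\epsilon$. Define
$$
Q=U(r)+\frac1{2\lambda}\iint_{x\ne y}\mathbf 1_{[0,1]}(x)k(y-x)\big[M^\circ(dx)M^\circ(dy)+N^\circ(dx)N^\circ(dy)\big]-\frac{G(x_0)}\lambda M^\circ([0,1]). \tag{B.5}
$$
Translate $Q$ so that it depends on an interval $[0,\ell]$, and consider the estimator $A_RQ$ with $R=T-\ell$. Each of $M$ and $N$ is a Poisson process of rate $\lambda$. Hence $\mathrm E_{G'}Q=G'(x_0)$ for every $G'\in\mathcal G$.

Let $G'\in\mathbb B_\delta(G)$. Only two kernels of $Q$ are nonzero. Up to translation, the first is $\lambda^{-1}\mathbf 1_{[0,1]}(\tau)[\varphi(t-\tau)-G(x_0)]$. It contributes
$$
\lambda^{-1}\langle(\varphi-G(x_0))^2,G'\rangle\int(1-|u|/R)_+(1-|u|)_+du
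$$
to $v_R(Q;G')$.

The second kernel is $\lambda^{-1}\Lambda^K$ for a matrix $K$ that does not depend on $\lambda$. Its contribution therefore does not depend on $\lambda$ either. By Proposition 2(i), and Proposition 1(i) applied at $\lambda=1$, this contribution is at most $\Psi_{G'}(r,k,k)+C\kappa_R(G')$.

The characteristic functions of $G$ and $G'$ differ by at most $2\delta$. Altogether,
$$
R\,\mathcal R[A_RQ,G']\le\frac{G(x_0)[1-G(x_0)]+\delta}{\lambda}+W(G)+\epsilon+C[\delta+\kappa_R(G)], \tag{B.6}
$$
where $C$ does not depend on $\lambda$, $R$, $\delta$ or $G'$. Let $T\to\infty$, then $\delta\to0$, then $\epsilon\to0$. Theorem 1(ii) now gives the second inequality of the theorem.

$3^0$. By (3.2) and Parseval's identity,
$$
W(G)\le\frac1{2\pi}\int(1-|\chi|^2)|\tilde\varphi|^2d\omega=x_0-\mathrm E(x_0-|\sigma-\sigma'|)_+=\mathrm E\min\{|\sigma-\sigma'|,x_0\}.
$$
Thus $V_\lambda(G)\le G(x_0)/\lambda+x_0$. Comparison with (1.1) completes the proof. ∎

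### B.5. Proof of Theorem 3

The upper bound follows from (B.6). We prove the lower bound for each fixed $\delta\in(0,1)$.

$1^0$. *A least favorable direction.* The form $\Phi_G$ is nonnegative and satisfies $\Phi_G(r)\le\|r\|_2^2$. Taking the infimum of $\Phi_G^{1/2}$ over all extensions to the negative half-line defines a bounded seminorm on $L^2(0,\infty)$. As in B.3, there is $h\in L^2(\mathbb R)$ vanishing on $(-\infty,0)$ such that
$$
\int\varphi h=W(G)^{1/2},\qquad\Big|\int rh\Big|\le\Phi_G(r)^{1/2}\quad\text{for all }r\in L^2(\mathbb R). \tag{B.7}
$$

$2^0$. *The alternatives.* Let $g$ be the density of $G$. Fix $\gamma\in(0,\delta/2)$ and $\epsilon>0$. Choose bounded functions $h_1$ and $g_*\ge0$ with compact support in $[0,\infty)$, and then $c>0$, so that
$$
\|h-h_1\|_2\le\epsilon,\qquad\|g_*-(1-\gamma)g\|_1\le\gamma/4,\qquad3c\|h_1\|_1\le\gamma/4.
$$
For $|\theta|\le c$, let $G_\theta$ have density $g_\theta=g_*+2c|h_1|+\theta h_1$ on $[0,\infty)$, with the remaining mass at infinity. These densities are uniformly bounded and are supported in a common interval $[0,d]$. They satisfy $\|g_\theta-(1-\gamma)g\|_1\le\gamma/2$. Hence $G_\theta$ is within distance $\delta$ of $G$, and
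$$
\gamma_{G_\theta}\ge\gamma/2,\qquad S_{G_\theta}\ge(1-\gamma)S_G+(\gamma/2)I. \tag{B.8}
$$
None of these choices depends on $\lambda$ or $T$.

$3^0$. *Reduction to the second-order form.* Work under $G_\theta$, with $\lambda\ge1$. Let $F=\sum\beta_iP_i\in\mathcal E_T$, and define
$$
K(x,y)=\lambda\sum_i\beta_ip_i\,\big(a_i(x),b_i(x)\big)^\top\big(a_i(y),b_i(y)\big).
$$
Let $r,k_1,k_2$ be associated with $K$ as in Proposition 2(i). Then $r=\dot F$ on $[0,\infty)$.

Write $f_i=e_i-l_i$, where $e_i(\tau,t)=a_i(\tau)b_i(t)$ and $l_i(\tau,t)=a_i(\tau)+b_i(t)$. Then
$$
F^{(2)}-\lambda^{-1}\Lambda^K=\sum_i\beta_ip_i\,(e_i\otimes e_i-e_i\otimes l_i-l_i\otimes e_i).
$$
The terms on the right are values of higher kernels of $F$ at single epochs:
$$
\sum_i\beta_ip_i\,e_i(z)e_i(z')=F^{(4)}\big((\tau,*),(*,t),(\tau',*),(*,t')\big),
$$
$$
\sum_i\beta_ip_i\,e_i(z)l_i(z')=-F^{(3)}\big((\tau,*),(*,t),(\tau',*)\big)-F^{(3)}\big((\tau,*),(*,t),(*,t')\big).
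$$
Here a term is omitted if one of the coordinates it uses is missing from $z$ or $z'$.

On pairs, $m_{G_\theta}\le C\,d\tau\,dt$. The marginals of $m_{G_\theta}$ are Lebesgue measure, and singles have density at least $\gamma/2$. Therefore, by (3.1),
$$
\|\lambda F^{(2)}-\Lambda^K\|\le C\lambda\big(\|F^{(3)}\|+\|F^{(4)}\|\big)\le C\lambda^{-1/2}(\operatorname{var}_{G_\theta}F)^{1/2},
$$
where $C$ does not depend on $F$, $\theta$, $\lambda$ or $T$. Also $\lambda^2\|F^{(2)}\|^2/2\le\operatorname{var}_{G_\theta}F$.

Almost everywhere on the support of $\Lambda^K$, the first epoch of $z$ lies in $[-d,T]$. Proposition 2(i) and (A.1) now give
$$
\Psi_{G_\theta}(r,k_1,k_2)\le\tfrac12(T+d)\|\Lambda^K\|^2\le(T+d)(1+C\lambda^{-1/2})^2\operatorname{var}_{G_\theta}F.
$$

$4^0$. *Conclusion.* By (B.7), (B.8) and Proposition 2(iii),
$$
\Big|\int\dot Fh_1\Big|\le\Phi_G(r)^{1/2}+\epsilon\|r\|_2\le\Big(\frac1{1-\gamma}+\frac{2\epsilon}\gamma\Big)\Psi_{G_\theta}(r,k_1,k_2)^{1/2}.
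$$
Lemma 1, with $\eta(ds)=h_1(s)ds$, yields
$$
\liminf_{\min\{\lambda,T\}\to\infty}[T\,\mathcal R^*_{\lambda,T}(G,\delta)]^{1/2}\ge\frac{W(G)^{1/2}-\epsilon\sqrt{x_0}}{(1-\gamma)^{-1}+2\epsilon/\gamma}.
$$
Let $\epsilon\to0$ and then $\gamma\to0$. ∎

### B.6. Proof of Corollary 1

By rescaling time we may take $\mu=1$, so that $\chi=(1+i\omega)^{-1}$. By (4.3) and (B.7), $W(G)$ is the supremum of $(\int\varphi h)^2$ over all $h\in L^2(0,\infty)$ that satisfy the inequality in (B.7).

At each $\omega$, split $\tilde r$ into its components parallel and orthogonal to $\chi$ in the complex plane. In (3.2) their squares have weights $(1-|\chi|^2)^2/(1+|\chi|^2)$ and $1-|\chi|^2$, respectively. Inverting these weights shows that the inequality in (B.7) is equivalent to
$$
I(h):=\frac1{2\pi}\int\Big[\frac{|\tilde h|^2}{1-|\chi|^2}+\frac{2\{\operatorname{Re}(\tilde h\bar\chi)\}^2}{(1-|\chi|^2)^2}\Big]d\omega\le1.
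$$

All functions below are defined on $(0,\infty)$ and extended by zero. The first term of $I(h)$ is finite exactly when $h=-y'$ with $y\in H^1(0,\infty)$ and $y(0)=0$. It then equals $\int(y'^2+y^2)$. In this case
$$
\frac{\operatorname{Re}(\tilde h\bar\chi)}{1-|\chi|^2}=\operatorname{Re}\tilde y+\frac{\operatorname{Im}\tilde y}{\omega}.
$$
By considering the odd extension of $y$, we see that this function is square integrable exactly when $y=-z'$ for some $z\in L^2(0,\infty)$. It then equals $\operatorname{Re}(\tilde y-\tilde z)$.

Thus $I(h)<\infty$ if and only if $h=z''$ with $z\in H^2(0,\infty)$ and $z'(0)=0$. For such $h$,
$$
I(h)=\int_0^\infty\big[z''^2+z'^2+(z'+z)^2\big]=\int_0^\infty(z-z'')^2-z(0)^2,\qquad\int\varphi h=z'(x_0).
$$
The function $w=z-z''$ ranges over all of $L^2(0,\infty)$, and
$$
z(t)=\tfrac12\int_0^\infty\big(e^{-|t-s|}+e^{-t-s}\big)w(s)\,ds.
$$
Put $e(s)=e^{-s}$. Then $z(0)=\int ew$ and $z'(x_0)=\int\psi w$, where $\psi(s)=-e^{-x_0}\cosh s$ for $s<x_0$ and $\psi(s)=e^{-s}\sinh x_0$ for $s>x_0$.

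We must therefore maximize $(\int\psi w)^2$ subject to $\|w\|_2^2-(\int ew)^2\le1$. Since $\|e\|_2^2=1/2$, the maximum is $\|\psi\|_2^2+2(\int\psi e)^2$. Direct integration gives
$$
\|\psi\|_2^2=\tfrac14\big[1+(2x_0-1)e^{-2x_0}\big],\qquad\int\psi e=-\tfrac12x_0e^{-x_0},
$$
and the stated formula follows. ∎
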